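# A Determinantal Approach for Matrix Completion with Non-separable Informative Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise pseudo-likelihood theory of matrix completion with informative missingness rests on separability: a single unknown selection function serves all entries. We study observation probabilities that are sums of $K$ separable terms. The $K$ selection functions are unknown and merely measurable, and every entry has its own unknown weights. We determine exactly when this problem is solvable. If the observable values lie in a sum of two $K$-point sets, any two matrices can generate the same data. Otherwise a determinantal estimator recovers every bounded low-rank matrix up to a bounded number of shifts, once the sample size is of larger order than the degrees of freedom. Matrices of known rank with continuous latent factors are recovered entirely. Thus continuous measurements tolerate every $K$, and equally spaced ratings tolerate $K$ terms if and only if they have more than $K^2$ levels. Under explicit non-degeneracy conditions the same estimator attains the minimax rate of ordinary matrix completion, and one further condition gives a polynomial-time version. In the worst case the rate must deteriorate with $K$.

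## 1 Introduction

Matrix completion estimates a low-rank matrix from noisy measurements of some of its entries. The missingness is informative when the chance of seeing a measurement depends on its value. Li, Wang, Wong and Chan [16] showed that this dependence can be left unspecified, provided it is separable:
$$\Pr(T_{ij}=1\mid Y_{ij}=y)=t_{ij}\,s(y).$$
Here $T_{ij}$ indicates that the measurement $Y_{ij}$ is observed. Their pairwise pseudo-likelihood cancels both factors and recovers the dispersion-scaled parameter matrix up to a constant shift.

Separability requires all entries to be selected in the same way, up to intensity. It typically fails when observations arrive by more than one route. A rating may be volunteered out of delight, volunteered out of anger, or given in answer to a prompt. The importance of each route varies across users and items, and the route taken is seldom recorded. This leads to the model
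$$\Pr(T_{ij}=1\mid Y_{ij}=y)=\sum_{k=1}^K t_{ijk}\,s_k(y).$$
We call the unknown functions $s_k$ *channels*. For $K\ge2$ the pairwise cancellation is lost. Each entry is observed at most once, yet has its own unknown selection bias, and these biases need not have any low-rank structure.

Our contributions are as follows.

1. We give a necessary and sufficient condition for matrix completion to be possible under all $K$-channel mechanisms (Theorems 4.3 and 5.2). It is an additive condition on the measurement scale. With two channels, five-star ratings suffice and four-star ratings do not. With three channels, ten levels are needed and suffice.
2. We replace pairs of observations by determinants of order $K+1$. The resulting estimator uses no knowledge of the channels, the weights or the base measure. It is consistent at the same sample size as ordinary matrix completion.
3. Under non-degeneracy conditions we recover the matrix up to one shift at the ordinary minimax rate for mean absolute error, without logarithmic factors (Theorem 5.4). We also show that without such conditions no estimator can beat the $(2K-1)$-th root of that rate (Theorem 5.5).

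**Related Work:** The closest work is [16], which builds on [17]. A row- and column-wise version with lower computational cost is given in [1]. Both treat $K=1$. Other approaches to informative missingness use covariates [14] or a parametric mechanism [22]. In [2] and [9], missingness may depend on the latent structure, but it does not select on the noise. We know of no earlier identification or consistency result for $K\ge2$.

Several ingredients have precedents. Rank restrictions for mixtures with varying weights appear in [13, 15]. The difficulty here is that every mixture also carries its own unknown exponential tilt. Removing unrestricted weights by an orthogonal function is the idea of functional differencing [8]. Building test sets from pairs of candidates goes back to Yatracos [26]. Our analysis of stationary points follows the pattern of [18], and the exponent $2K-1$ parallels the theory of finite mixtures [12, 25].

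## 2 Models

We write $\omega=(i,j)$ for a location in an $m_1\times m_2$ matrix, and set $m=\min\{m_1,m_2\}$ and $M=\max\{m_1,m_2\}$. For $1\le r\le m$, let $\mathcal A_r$ be the set of matrices of rank at most $r$ with entries in $[-a,a]$. The target is $\mathbf A_\star\in\mathcal A_r$. The pairs $(Y_\omega,T_\omega)$ are independent, and
$$Y_\omega\sim\exp\{A_{\star,\omega}\,y-G(A_{\star,\omega})\}\,\nu(dy).\tag{1}$$
The base measure $\nu$ is unknown, and $G$ is bounded on the parameter range. Any dispersion parameter is absorbed into $\mathbf A_\star$, as in [16].

**Assumption 2.1.** There are weights $t_{\omega k}\ge0$ and measurable functions $s_k\ge0$ with
$$\Pr(T_\omega=1\mid Y_\omega=y)=\sum_{k=1}^Kt_{\omega k}s_k(y).$$
At each $y$, these probabilities differ across locations by at most a fixed factor.

For $K=1$, the last requirement is the usual comparability of sampling rates. For general $K$ it holds, for instance, when all weights have the same order. It allows some values never to be observed.

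Fix a window $[-B,B]$ and treat measurements outside it as missing, which preserves Assumption 2.1. Let $\mu$ be the probability measure on the window proportional to $\Pr(T_{11}=1\mid Y_{11}=y)\,\nu(dy)$. Then, for some $p>0$ and a constant $\rho>1$,
$$\Pr(T_\omega=1,\,Y_\omega\in dy)=p\,e^{A_{\star,\omega}y}\,v_\omega(y)\,\mu(dy),\qquad \rho^{-1}\le v_\omega\le\rho,\qquad \dim\operatorname{span}\{v_\omega\}\le K.\tag{2}$$

Our upper bounds use only (2). Conversely, suppose that $p\le p_0:=e^{-aB}/(2\rho)$ and that the $v_\omega$ are non-negative combinations of $K$ non-negative functions. Then (2) arises from (1) and Assumption 2.1 with $\nu=\mu$. All our impossibility results use mechanisms of this kind.

Let $\mathcal Y$ be the support of $\mu$, which is the set of observable values. The expected sample size has order $N=pm_1m_2$. We set
$$\varepsilon=\sqrt{rM/N},$$
the ordinary rate of matrix completion, and assume $\varepsilon\le1$.

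## 3 Determinantal approach

For a matrix $\mathbf A$, a set $E$ of locations and a closed interval $J$, define
$$\widehat\Gamma_{\mathbf A}(E,J)=\frac1N\sum_{\omega\in E}T_\omega\,e^{-A_\omega Y_\omega}\,\mathbb 1\{Y_\omega\in J\}.$$
At $\mathbf A=\mathbf A_\star$ the exponential factor undoes the tilt in (2). The expectation is then $(m_1m_2)^{-1}\sum_{\omega\in E}\int_Jv_\omega\,d\mu$. As a kernel in $(E,J)$, this has rank at most $K$, whatever the weights are.

Let $\mathcal L$ be a list of candidates, each obtained by clipping the entries of a matrix of rank at most $r$ to $[-a,a]$. Unless stated otherwise, $\mathcal L=\mathcal A_r$. A *test set* has the form
$$R\cap\{\omega:A'_\omega-A''_\omega\in I\},$$
where $R$ is a submatrix, $I$ is a closed interval and $\mathbf A',\mathbf A''\in\mathcal L$. Our criterion is
$$\widehat D(\mathbf A)=\sup\Big|\det\big(\widehat\Gamma_{\mathbf A}(E_k,J_l)\big)_{k,l=0}^K\Big|,$$
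with the supremum over test sets $E_k$ and closed intervals $J_l$. For a fixed $C_0\ge1$, the estimator is any $\widehat{\mathbf A}\in\mathcal L$ with
$$\widehat D(\widehat{\mathbf A})\le C_0\inf_{\mathbf A\in\mathcal L}\widehat D(\mathbf A)+N^{-K-1}.\tag{3}$$
The factor $N^{-K-1}$ cancels from (3), so $p$ need not be known.

When $K=1$ and the test sets are single observed locations, the determinant equals $e^{-A_\omega Y_\omega-A_{\omega'}Y_{\omega'}}$ times an antisymmetric function of $(Y_\omega,Y_{\omega'})$. The pairwise score of [16] has the same form.

## 4 Identifiability based on the K-channel assumption

We must understand when a wrong tilt can also produce a kernel of rank $K$.

**Definition 4.1.** A set of real numbers is *$K$-covered* if it is contained in $S_1+S_2$ for two sets with at most $K$ points each.

A $K$-covered set has at most $K^2$ points, and
$$\{0,\dots,K^2-1\}=\{0,1,\dots,K-1\}+\{0,K,\dots,(K-1)K\}.$$
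So an equally spaced scale is $K$-covered exactly when it has at most $K^2$ levels. Put $b_K=\binom{2K}{K}$, which exceeds $K^2$, and
$$H=\begin{cases}K^2&\text{if }|\mathcal Y|\ge b_K,\\ b_K-1&\text{otherwise.}\end{cases}$$

**Lemma 4.2.**

*(a) Let $X,X'\subseteq\mathbb R$, and let $F$ be a nowhere vanishing kernel on $X\times X'$. Suppose that $F(x,y)$ and $e^{xy}F(x,y)$ both have rank at most $K$. If $|X|\ge b_K$, then $X'$ is $K$-covered.*

*(b) Let $x_1,\dots,x_n$ be real and let $w_1,\dots,w_n\in L^1(\mu)$ be positive. Suppose that $\{w_l\}$ and $\{e^{x_ly}w_l\}$ both span spaces of dimension at most $K$. If $\mathcal Y$ is not $K$-covered, the $x_l$ take at most $H$ values. If $|\mathcal Y|\ge b_K$, they form a $K$-covered set.*

Call two matrices *indistinguishable* if they give the same law to the data under two mechanisms of the form (2), with any value of $\rho$.

**Theorem 4.3.**

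*(a) If $\mathcal Y$ is $K$-covered, any two matrices are indistinguishable.*

*(b) Otherwise, the difference of two indistinguishable matrices takes at most $H$ values. If $|\mathcal Y|\ge b_K$, two matrices are indistinguishable if and only if the entries of their difference form a $K$-covered set.*

For $K=1$, part (b) is the shift equivalence of [16]. In general, at most $H$ unknown shifts survive from the $Km_1m_2$ unknown weights. The proofs are in Appendix B.

## 5 Theoretical guarantee

Write $\operatorname{avg}_\omega=(m_1m_2)^{-1}\sum_\omega$ and $\|\boldsymbol\Delta\|_1=\operatorname{avg}_\omega|\Delta_\omega|$. Theorem 4.3 suggests measuring error up to $h$ shifts:
$$\operatorname{err}_h(\boldsymbol\Delta)=\min_{1\le|S|\le h}\operatorname{avg}_\omega\operatorname{dist}(\Delta_\omega,S).$$
Thus $\operatorname{err}_1$ is the mean absolute error up to a constant. Taking differences of shifts gives
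$$\operatorname{err}_{h^2}(\boldsymbol\Delta-\boldsymbol\Delta')\le\operatorname{err}_h(\boldsymbol\Delta)+\operatorname{err}_h(\boldsymbol\Delta').\tag{4}$$
Constants $C,c,\gamma>0$ may depend on $K,a,B,\rho,\mu$ and $C_0$. Any further dependence is stated.

**Definition 5.1.** The matrix $\mathbf A_\star$ is *$\kappa$-diffuse* if $A_{\star,ij}=\langle\alpha_i,\beta_j\rangle$ for vectors $\alpha_i,\beta_j\in\mathbb R^r$ of norm at most $1/\kappa$ such that
$$\frac1{m_1}\sum_i\operatorname{dist}(\langle\alpha_i,w\rangle,S)\ge\kappa,\qquad\frac1{m_2}\sum_j\operatorname{dist}(\langle\beta_j,w\rangle,S)\ge\kappa$$
for all unit vectors $w$ and all sets $S$ with $|S|\le H^{r+1}$.

Suppose the factors are drawn independently from fixed bounded laws that give no mass to affine hyperplanes. By compactness and the uniform law of large numbers, Definition 5.1 then holds for a fixed $\kappa$ with probability tending to one as $m\to\infty$.

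**Theorem 5.2.**

*(a) Suppose $\mathcal Y$ is not $K$-covered. For every $\mathbf A_\star\in\mathcal A_r$ and every mechanism satisfying (2),*
$$\mathbb E\operatorname{err}_H(\widehat{\mathbf A}-\mathbf A_\star)\le C\varepsilon^\gamma.$$

*(b) If in addition $\mathbf A_\star$ is $\kappa$-diffuse, then $\mathbb E\|\widehat{\mathbf A}-\mathbf A_\star\|_1\le C'\varepsilon^\gamma$, where $C'$ also depends on $r$ and $\kappa$.*

*(c) Suppose $\mathcal Y$ is $K$-covered and $p\le p_0$. There is $c_0\in(0,1)$ such that, for every $\mathbf A\in\mathcal A_r$, the matrices $\mathbf A$ and $(1-c_0)\mathbf A$ give the same law to the data under two mechanisms satisfying (2) with the given $\rho$. Hence no estimator is uniformly consistent in either of the above senses, even if $H$ is replaced by a larger constant.*

Part (b) removes even the constant shift. This does not conflict with [16], because shifting a diffuse matrix raises its rank, and the estimator knows $r$.

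We next ask when additional channels cost nothing in the rate. Let $g_x(y)=(e^{xy}-1)/x$, with $g_0(y)=y$.

**Assumption 5.3.** All $v_\omega$ belong to a compact convex set $\mathcal C$ of functions with values in $[\rho^{-1},\rho]$, contained in a $K$-dimensional space $V\subset L^\infty(\mu)$. We use the following conditions.

(C1) $yv\notin V$ for every nonzero $v\in V$. Also, $e^{xy}v\notin V$ for every $v\in\mathcal C$ and $0<|x|\le4a$.

(C2) There are $HK+1$ submatrices $R_l$, each containing a fraction at least $\kappa$ of the locations, with the following property. Any $K$ functions taken from the convex hulls of $\{v_\omega:\omega\in R_l\}$, for $K$ different indices $l$, have Gram determinant at least $\kappa$ in $L^2(\mu)$.

(C3) Some polynomial $u_\star$ of degree at most $d$ is orthogonal to $V$ in $L^2(\mu)$ and satisfies $\int u_\star g_xv\,d\mu>0$ for all $v\in\mathcal C$ and $|x|\le2a$.

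None of $V$, $\mathcal C$, $R_l$ or $u_\star$ needs to be known. For $K=1$ and $|\mathcal Y|\ge2$, all three conditions hold automatically.

Condition (C1) says that changing the weights cannot imitate a tilt. It holds for almost every $V$ on a finite scale with more than $2K$ levels. Both (C1) and (C3) hold for continuous measurements collected through a constant channel and $K-1$ unknown detection thresholds. These examples are checked in Appendix A.5.

Condition (C2) says that the mix of channels really varies. For $K=2$, it asks that the share of the first channel lie in separated ranges on $2H+1$ submatrices. Some condition on the weights is needed for recovery up to one shift. Indeed, if all $v_\omega$ coincide, any perturbation of $\mathbf A_\star$ taking $K$ values can be absorbed into $K$ channels.

**Theorem 5.4.** *Suppose $\mathcal Y$ is not $K$-covered and (C1) and (C2) hold.*

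*(a) For every $\mathbf A_\star\in\mathcal A_r$,*
$$\mathbb E\operatorname{err}_1(\widehat{\mathbf A}-\mathbf A_\star)\le C\sqrt{\frac{rM}{pm_1m_2}}.$$

*(b) If also (C3) holds and $Mp\ge\log M$, the same bound holds for Algorithm 1 in Appendix C. Its running time is polynomial in $M$, with an exponent depending only on $K$ and $d$.*

*Here $C$ also depends on $V,\mathcal C,\kappa$ and, in (b), on $d$. It does not depend on $r$.*

**Theorem 5.5.** *Fix $h\ge1$. Let $p\le p_0$ and let $M$ be large enough in terms of $h$. The following bounds hold for every estimator $\widetilde{\mathbf A}$, with $c$ also depending on $h$.*

*(a) For any fixed and known functions $v_\omega$ in (2),*
$$\sup_{\mathbf A_\star\in\mathcal A_r}\mathbb E\operatorname{err}_h(\widetilde{\mathbf A}-\mathbf A_\star)\ge c\,\varepsilon.$$

*(b) Let $\mu$ be known, and let the channels be the Bernstein polynomials of degree $K-1$ on $[-B,B]$. With the supremum over $\mathbf A_\star\in\mathcal A_r$ and over weights satisfying (2),*
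$$\sup\ \mathbb E\operatorname{err}_h(\widetilde{\mathbf A}-\mathbf A_\star)\ge c\,\varepsilon^{1/(2K-1)}.$$

By part (a), the rate in Theorem 5.4 is optimal, and the requirement $N/(rM)\to\infty$ for consistency in Theorem 5.2(a) is necessary. By part (b), the exponent in Theorem 5.2(a) must tend to zero as $K$ grows.

## 6 Conclusion

Separability can be relaxed to any fixed number of unknown channels with entry-specific weights. The only obstruction to consistent recovery up to finitely many shifts is that the measurement scale lies in a sum of two $K$-point sets. For non-degenerate mechanisms, the additional channels leave the minimax rate unchanged.

Two questions remain open. First, our worst-case exponent $\gamma$ comes from the Łojasiewicz inequality and is not explicit, and we do not claim that $1/(2K-1)$ is attainable. Second, we know no efficient algorithm under the hypotheses of Theorem 5.2 alone. Algorithm 1 establishes polynomial-time solvability under Assumption 5.3, but it is not designed for practical use.

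## A Proof of the upper bounds

We first show that the population criterion is of order $\varepsilon$ at the estimator. We then bound the error by that criterion, deterministically.

For $f_0,\dots,f_K\in L^1(\mu)$, define the bracket
$$[f_0,\dots,f_K]=\sup_{J_0,\dots,J_K}\Big|\det\Big(\int_{J_l}f_k\,d\mu\Big)_{k,l}\Big|.$$
It has the following properties.

- It is a seminorm in each argument. It is unchanged when a linear combination of the other arguments is added to one argument.
- It is at most $(K+1)!\prod_k\|f_k\|_{L^1(\mu)}$, and is therefore Lipschitz on bounded sets.
- It vanishes exactly when the $f_k$ are linearly dependent, because integrals over intervals determine an element of $L^1(\mu)$.

Let $\operatorname{den}(E)=|E|/(m_1m_2)$. For a matrix $\boldsymbol\Delta$ with $\|\boldsymbol\Delta\|_\infty\le2a$, put
$$f_E(y)=\frac1{m_1m_2}\sum_{\omega\in E}e^{\Delta_\omega y}v_\omega(y),\qquad D(\boldsymbol\Delta)=\sup\,[f_{E_0},\dots,f_{E_K}].$$
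The supremum runs over sets $E_k=R_k\cap\{\omega:\Delta_\omega\in I_k\}$, with $R_k$ an arbitrary submatrix and $I_k$ a closed interval.

### A.1 Lemma about the criterion

**Lemma A.1.** *There is a random variable $Z$ with $\mathbb EZ\le C\varepsilon$ such that, for any list $\mathcal L$, possibly data dependent, and any $\mathbf A_\circ\in\mathcal L$,*
$$D(\mathbf A_\circ-\widehat{\mathbf A})\le C\big(Z+\varepsilon+\|\mathbf A_\circ-\mathbf A_\star\|_1\big).$$

*Proof.* Let $Z$ be the supremum of $|\widehat\Gamma_{\mathbf A}(E,J)-\mathbb E\widehat\Gamma_{\mathbf A}(E,J)|$ over all clipped matrices $\mathbf A$ of the kind allowed in $\mathcal L$, all test sets built from two such matrices, and all $J$.

The functions $\varphi(\omega,y)=\mathbb 1\{\omega\in E,\,y\in J\}e^{-A_\omega y}$ are bounded by $e^{aB}$. They are described by $q\le CrM$ real parameters: the factors of three matrices, one number per row and column whose sign encodes $R$, and four endpoints. For fixed $(\omega,y,t)$, whether $\varphi(\omega,y)>t$ is determined by the signs of a bounded number of polynomials of degree at most two in these parameters.

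By Warren's theorem [11], $n\ge q$ such polynomials have at most $(Cn/q)^q$ sign patterns. If $n\ge q$ points are shattered, then $2^n\le(Cn/q)^q$, so the class has VC-subgraph dimension at most $CrM$. Its $L^2$ metric entropy at scale $\delta$, under any probability measure, is therefore at most $CrM\log(C/\delta)$ [24, Theorem 2.6.7]. Symmetrization, followed by Dudley's entropy bound conditionally on the data, gives
$$\mathbb EZ\le\frac CN\,\mathbb E\Big(rM\sum_\omega T_\omega\Big)^{1/2}\le C\varepsilon.$$

Set $\zeta=Z+\varepsilon+\|\mathbf A_\circ-\mathbf A_\star\|_1$. Since $D\le C$, we may assume $\zeta\le1$. Uniformly in $\mathbf A,E,J$,
$$\widehat\Gamma_{\mathbf A}(E,J)=\frac1{m_1m_2}\sum_{\omega\in E}\int_Je^{(A_{\circ,\omega}-A_\omega)y}v_\omega\,d\mu+O(\zeta).$$
The main terms are bounded, so the corresponding determinants also differ by $O(\zeta)$. At $\mathbf A=\mathbf A_\circ$ the main term has rank at most $K$, whence $\widehat D(\mathbf A_\circ)\le C\zeta$. Since $N^{-K-1}\le\varepsilon$, (3) gives $\widehat D(\widehat{\mathbf A})\le C\zeta$. The sets defining $D(\mathbf A_\circ-\widehat{\mathbf A})$ are test sets, so $D(\mathbf A_\circ-\widehat{\mathbf A})\le\widehat D(\widehat{\mathbf A})+C\zeta$. □

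### A.2 Lemmas about arbitrary channels

**Lemma A.2.** *If $\mathcal Y$ is not $K$-covered, then $\operatorname{err}_H(\boldsymbol\Delta)\le CD(\boldsymbol\Delta)^\gamma$ for some $\gamma\in(0,1]$.*

*Proof.* We first choose distinct points $y_1,\dots,y_L$ such that
$$\mu([y_l-\tau,y_l+\tau])\ge c\tau\qquad\text{for all }0<\tau\le1.$$
If $\mathcal Y$ is finite, take all its points. Otherwise take $L=b_K$ such points. They exist because the derivative of Lebesgue measure with respect to $\mu$ is finite $\mu$-almost everywhere [10, Section 1.6].

Let $\eta=\operatorname{err}_H(\boldsymbol\Delta)/2$, which we may assume positive, and let $\tau\in(0,1]$. Given at most $H$ points in $[-2a,2a]$, a fraction at least $\eta/(4a)$ of the entries of $\boldsymbol\Delta$ are farther than $\eta$ from all of them. Sort these entries into bins of length $\tau$, and choose one entry from the fullest bin. Repeating this gives $x_0,\dots,x_H\in[-2a,2a]$, at mutual distances greater than $\eta$, such that
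$$E_j=\{\omega:|\Delta_\omega-x_j|\le\tau\}\quad\text{satisfies}\quad\operatorname{den}(E_j)\ge c\eta\tau.$$

Let $J_l=[y_l-\tau,y_l+\tau]$. Let $F_{jl}$ be the average of $v_\omega(y)$ over $\omega\in E_j$ and, with respect to $\mu$, over $y\in J_l$. The matrix $F$ has rank at most $K$ and entries in $[\rho^{-1},\rho]$. Moreover,
$$\frac{\int_{J_l}f_{E_j}\,d\mu}{\operatorname{den}(E_j)\,\mu(J_l)}=e^{x_jy_l}F_{jl}+O(\tau).$$
This uses no smoothness of $v_\omega$. Hence every minor of order $K+1$ of $(e^{x_jy_l}F_{jl})$ has absolute value at most
$$C\tau+C(\eta\tau^2)^{-K-1}D(\boldsymbol\Delta).\tag{5}$$

Let $\Psi(x,F)$ be the sum of the squares of all minors of order $K+1$ of $F$ and of $(e^{x_jy_l}F_{jl})$. It is real analytic on the open set where all $F_{jl}>0$, and it vanishes at $x=0$, $F\equiv1$. Apply Lemma 4.2(b) with the uniform measure on $\{y_l\}$, whose support is not $K$-covered and has the same $H$. It shows that two coordinates of $x$ coincide at every zero of $\Psi$. Our point $(x,F)$ is therefore at distance at least $\eta/2$ from the zero set.

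The Łojasiewicz inequality [7] states that, on a compact set, the absolute value of a real analytic function is at least a constant times a power of the distance to its zero set. Our point lies in a fixed compact set, and the minors of $F$ vanish. So one of the minors bounded in (5) has absolute value at least $c\eta^\alpha$, for a fixed $\alpha>0$. Taking $\tau$ to be a small multiple of $\eta^\alpha$ gives
$$D(\boldsymbol\Delta)\ge c\,\eta^{\alpha+(K+1)(1+2\alpha)}.\qquad\square$$

**Lemma A.3.** *If $\mathbf A_\star$ is $\kappa$-diffuse and $\mathbf A\in\mathcal A_r$, then $\|\mathbf A_\star-\mathbf A\|_1\le C\operatorname{err}_H(\mathbf A_\star-\mathbf A)$, where $C$ also depends on $r$ and $\kappa$.*

*Proof.* Let $\boldsymbol\Delta=\mathbf A_\star-\mathbf A$, and let $S$ attain $\zeta=\operatorname{err}_H(\boldsymbol\Delta)$. Put $\zeta_{ij}=\operatorname{dist}(\Delta_{ij},S)$, and let $\zeta_j$ be its mean in column $j$.

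Take the set $\{0\}$ in Definition 5.1. For each unit vector $w$, it follows that a fraction at least $\kappa^2/2$ of the columns have $|\langle\beta_j,w\rangle|\ge\kappa/2$. A fraction at most $\kappa^2/4$ have $\zeta_j>4\zeta/\kappa^2$. We can therefore choose $j_1,\dots,j_r$ successively so that $\zeta_{j_k}\le C\zeta$ and $\beta_{j_k}$ is at distance at least $\kappa/2$ from the span of its predecessors. The matrix $P=(\beta_{j_1},\dots,\beta_{j_r})$ satisfies $\|P^{-1}\|\le C$. Write $\delta_i=(\Delta_{ij_1},\dots,\Delta_{ij_r})^\top$.

Fix $j$. Since $\operatorname{rank}\mathbf A\le r$, some unit vector $(w_0,w)\in\mathbb R^{1+r}$ satisfies $w_0A_{ij}+\sum_kw_kA_{ij_k}=0$ for all $i$. With $z=w_0\beta_j+Pw$, this reads
$$\langle\alpha_i,z\rangle=w_0\Delta_{ij}+\langle\delta_i,w\rangle.$$
On average over $i$, the right side is within $C(\zeta_j+\zeta)$ of the set $w_0S+\sum_kw_kS$, which has at most $H^{r+1}$ points. Diffuseness gives $\|z\|\le C(\zeta_j+\zeta)$.

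Put $d_i=P^{-\top}\delta_i$. Substituting $w=P^{-1}(z-w_0\beta_j)$ gives
$$|w_0|\,|\Delta_{ij}-\langle d_i,\beta_j\rangle|\le C\|z\|,\qquad 1\le C|w_0|+C\|z\|.$$
Since $\Delta_{ij}-\langle d_i,\beta_j\rangle$ is bounded, these two inequalities imply
$$|\Delta_{ij}-\langle d_i,\beta_j\rangle|\le C(\zeta_j+\zeta).$$
Diffuseness of the $\beta_j$ now yields $\kappa\|d_i\|\le C\zeta+m_2^{-1}\sum_j\zeta_{ij}$. Averaging the last two bounds proves $\|\boldsymbol\Delta\|_1\le C\zeta$. □

### A.3 Lemmas about non-degenerate channels

In this subsection $\mathcal Y$ is not $K$-covered, and (C1) and (C2) hold. Call a tuple in $\mathcal C$ *separated* if any $K$ of its members have Gram determinant at least $\kappa$. Separated tuples of a given length form a compact set.

**Lemma A.4.** *Let $(w_l)_{l=0}^{HK}$ be separated and let $x_l\in[-2a,2a]$. With $U$ ranging over sets of $K+1$ indices,*
$$\min_U\operatorname{diam}\{x_l:l\in U\}\le C\max_U\big[(e^{x_ly}w_l)_{l\in U}\big].$$

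*Proof.* Otherwise there is a sequence of tuples along which the minimum is positive and the ratio of the maximum to the minimum tends to zero. Pass to a convergent subsequence. In the limit all brackets vanish, so the functions $e^{x_ly}w_l$ span a space of dimension at most $K$. By Lemma 4.2(b), the limits of the $x_l$ take at most $H$ values. Some $K+1$ of them therefore coincide, say $x_0,\dots,x_K\to x$.

Along the sequence, let $\delta=\max_{l\le K}|x_l-x_0|$, which is positive and tends to zero. We may assume $(x_l-x_0)/\delta\to\xi_l$, with $\max_l|\xi_l|=1$. Write $w_0=\sum_{l=1}^K\lambda_lw_l$. By separation, each $\lambda_l$ has a finite nonzero limit. We have
$$\frac1\delta\big[e^{x_0y}w_0,\dots,e^{x_Ky}w_K\big]=\Big[\sum_{l=1}^K\lambda_l\frac{e^{x_0y}-e^{x_ly}}{\delta}\,w_l,\ e^{x_1y}w_1,\dots,e^{x_Ky}w_K\Big].$$
The left side tends to zero, since the minimum in the statement is at most $2\delta$. In terms of limiting values, the right side tends to
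$$[\,ye^{xy}w,\ e^{xy}w_1,\dots,e^{xy}w_K\,],\qquad w=\sum_{l=1}^K\lambda_l\xi_lw_l\neq0.$$
As $w_1,\dots,w_K$ is a basis of $V$, we get $yw\in V$. This contradicts (C1). □

**Lemma A.5.** *Let $(w_1,\dots,w_K)$ be separated and let $b\in[-2a,2a]$. Then*
$$\operatorname{avg}_\omega|\Delta_\omega-b|\le C\sup_I\big[f_{\{\omega:\Delta_\omega\in I\}},\ e^{by}w_1,\dots,e^{by}w_K\big].$$

*Proof.* By (C1), $g_xv\notin V$ for $v\in\mathcal C$ and $|x|\le4a$. By compactness,
$$[e^{by}g_xv,\ e^{by}w_1,\dots,e^{by}w_K]\ge c_1>0$$
uniformly in $b,x,v$ and the tuple.

Cover $[-4a,0]$ and $[0,4a]$ separately by a total of at most $C/\tau_0$ closed subintervals of length at most $\tau_0$. For one such interval, let $x$ be an endpoint and let $E$ be the set of $\omega$ with $\Delta_\omega-b$ in it. Put $W_E=(m_1m_2)^{-1}\sum_{\omega\in E}|\Delta_\omega-b|$, and suppose $W_E>0$.

We have $e^{\Delta_\omega y}=e^{by}\{1+(\Delta_\omega-b)g_{\Delta_\omega-b}\}$, and $\Delta_\omega-b$ does not change sign on $E$. Modulo the space $e^{by}V$, it follows that
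$$f_E=\pm W_E\,e^{by}\{g_x\bar v+O(\tau_0)\},$$
where $\bar v\in\mathcal C$ is the average of the $v_\omega$ over $E$ with weights $|\Delta_\omega-b|$. The bracket in the statement is thus at least $W_E(c_1-C\tau_0)$. Fix a small $\tau_0$ and sum over the intervals. □

**Lemma A.6.** $\operatorname{err}_1(\boldsymbol\Delta)\le CD(\boldsymbol\Delta)$.

*Proof.* Write $D=D(\boldsymbol\Delta)$ and $\eta=\operatorname{err}_1(\boldsymbol\Delta)=\operatorname{avg}_\omega|\Delta_\omega-b_\star|$, and assume $\eta>0$. Let $\tau\in(0,1)$. The constants below do not depend on $\tau$.

By Markov's inequality, at least half of each submatrix $R_l$ in (C2) has $|\Delta_\omega-b_\star|\le2\eta/\kappa$. By the pigeonhole principle, there are $x_l\in[-2a,2a]$ such that
$$E_l=R_l\cap\{\omega:|\Delta_\omega-x_l|\le\tau\eta\}\quad\text{satisfies}\quad\operatorname{den}(E_l)\ge c\tau.$$
Let $w_l$ be the mean of $v_\omega$ over $E_l$. The tuple $(w_l)$ is separated by (C2), and
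$$f_{E_l}/\operatorname{den}(E_l)=e^{x_ly}w_l+O(\tau\eta).$$

Set $\beta=\tau\eta+\tau^{-K-1}D$. Every bracket of $K+1$ of the functions $e^{x_ly}w_l$ is at most $C\beta$. By Lemma A.4, after relabelling, $x_1,\dots,x_K$ are within $C\beta$ of $b:=x_1$. Hence
$$f_{E_l}/\operatorname{den}(E_l)=e^{by}w_l+O(\beta),\qquad l=1,\dots,K.$$
For every set $E=\{\omega:\Delta_\omega\in I\}$, this gives
$$[f_E,\ e^{by}w_1,\dots,e^{by}w_K]\le C\tau^{-K}D+C\beta\le C\beta.$$
Lemma A.5 now yields $\eta\le C\tau\eta+C\tau^{-K-1}D$. Choose the constant $\tau$ so that $C\tau\le1/2$. □

### A.4 Proof of Theorems 5.2(a), 5.2(b) and 5.4(a)

Take $\mathbf A_\circ=\mathbf A_\star$ in Lemma A.1, so that $\mathbb ED(\mathbf A_\star-\widehat{\mathbf A})\le C\varepsilon$. Lemma A.2 and Jensen's inequality give Theorem 5.2(a). Lemma A.3 then gives Theorem 5.2(b). Lemma A.6 gives Theorem 5.4(a). □

### A.5 Examples for Assumption 5.3

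*One channel.* Here $V$ is spanned by a positive function $v$, so (C1) holds when $|\mathcal Y|\ge2$. In (C2), take the whole matrix twice. In (C3), take $u_\star=y-\bar y$, where $\bar y$ is the mean under the law proportional to $v\,d\mu$. The integral is positive because $g_x$ is strictly increasing.

*Finite scales.* Let $K\ge2$ and $L=|\mathcal Y|>2K$. A space violating (C1) contains $v\ne0$ and $g_xv$ for some $x$. If these are proportional, $v$ is supported on one point, and such spaces form a family of dimension $(K-1)(L-K)$. Otherwise the family has dimension at most
$$1+(L-1)+(K-2)(L-K)=K(L-K)-(L-2K).$$
Both are smaller than $K(L-K)$, the dimension of the Grassmannian.

*Detection thresholds.* Let $\mu$ be equivalent to Lebesgue measure on the window. Let the channels be $1$ and $\mathbb 1\{y>c_k\}$, for distinct interior points $c_k$. Then $V$ has a basis $(q_k)$ consisting of these channels times a common positive function. If $\sum_k\Psi_kq_k=0$ with entire functions $\Psi_k$, working from left to right shows that all $\Psi_k$ vanish. This proves (C1).

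An element of the closed convex hull of $\{g_xv:|x|\le2a,\ v\in\mathcal C\}$ is a mixture of these functions. It has the form $\sum_k\Psi_kq_k$, with $\Psi_k$ entire and $\sum_k\Psi_k'(0)q_k\in\mathcal C$. Some $\Psi_k$ is non-constant, so the element is not in $V$. The hull is compact in $L^2(\mu)$, so some function in $V^\perp$ has inner product at least $c>0$ with all its elements. Polynomials in $V^\perp$ are dense in $V^\perp$, because $V$ is finite dimensional. This proves (C3) for some $d$.

## B Identifiability and lower bounds

### B.1 Proof of Lemma 4.2

(a) Write $F(x,y)=\langle\alpha(x),v(y)\rangle$ and $e^{xy}F(x,y)=\langle\beta(x),w(y)\rangle$, with vectors in $\mathbb R^K$. For every real $x$, let $\mathbf Q(x)$ be the matrix with $2K$ columns and rows
$$\big(e^{xy}v(y)^\top,\ -w(y)^\top\big),\qquad y\in X'.$$
Let $q$ be the largest rank of $\mathbf Q(x)$ over $x\in\mathbb R$. Choose a $q\times q$ minor $\delta(x)$ that is not identically zero.

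By an *exponential sum* we mean a finite real linear combination of functions $x\mapsto e^{tx}$ with $t$ real. If the minor uses $k$ of the first $K$ columns, Laplace expansion along those columns shows that $\delta$ is an exponential sum with at most $\binom qk\le b_K$ terms. A nonzero exponential sum has fewer real zeros than terms, by Rolle's theorem [21, Part V]. Hence $\delta(x_0)\ne0$ for some $x_0\in X$.

The vector $z_0=(\alpha(x_0),\beta(x_0))$ lies in the kernel of $\mathbf Q(x_0)$. We extend it to a curve $z(x)$. For columns outside the minor, let $z(x)$ agree with $\delta(x)z_0$. Determine the other $q$ coordinates from the $q$ rows of the minor, by Cramer's rule. All coordinates of $z$ are then exponential sums, and $z(x_0)=\delta(x_0)z_0$. Where $\delta(x)\ne0$, these $q$ rows span the row space, so $\mathbf Q(x)z(x)=0$. By continuity this holds for all $x$.

Split $z=(z',z'')$ into halves and set $f_y(x)=\langle z'(x),v(y)\rangle$. Then
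$$e^{xy}f_y(x)=\langle z''(x),w(y)\rangle,\qquad f_y(x_0)=\delta(x_0)F(x_0,y)\ne0.$$

We finish with a standard count of leading terms. Let $\deg f$ be the largest exponent in a nonzero exponential sum $f$. Sums with distinct degrees are linearly independent. So the degrees occurring in the span of the coordinates of $z'$ form a set $S'$ with at most $K$ points. Define $S''$ likewise from $z''$. For every $y\in X'$,
$$y=\deg(e^{xy}f_y)-\deg f_y\in S''+(-S').$$

(b) Let $X$ be the set of values of the $x_l$. Choose one index $l$ for each value and put $F(x_l,y)=w_l(y)$. The finitely many linear relations and positivity conditions hold pointwise on a set $X'\subseteq\mathcal Y$ of full measure. This set equals $\mathcal Y$ if $\mathcal Y$ is finite, and is infinite otherwise.

If $\mathcal Y$ is not $K$-covered, then neither is $X'$, and (a) gives $|X|<b_K$. If $|\mathcal Y|\ge b_K$, apply (a) with the two variables exchanged. Then $X$ is $K$-covered, so $|X|\le K^2$. □

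### B.2 Proof of Theorems 4.3 and 5.2(c)

Let $\boldsymbol\Delta=\mathbf A-\mathbf A'$. After absorbing the density $p'd\mu'/(p\,d\mu)$ into $v'_\omega$, equality of the two laws in (2) means that
$$e^{\Delta_\omega y}v_\omega(y)=v'_\omega(y)\qquad\mu\text{-almost everywhere, for every }\omega.\tag{6}$$

If $\mathcal Y$ is $K$-covered, write $y=\alpha(y)+\beta(y)$, where $\alpha$ and $\beta$ each take at most $K$ values. Then (6) holds with
$$v_\omega(y)=e^{-\Delta_\omega\alpha(y)},\qquad v'_\omega(y)=e^{\Delta_\omega\beta(y)}.$$
These are positive combinations of the indicators of the level sets of $\alpha$ and of $\beta$, respectively. This proves Theorem 4.3(a).

For $\boldsymbol\Delta=c_0\mathbf A$ with $c_0$ small, both families take values in $[\rho^{-1},\rho]$. This proves the first claim of Theorem 5.2(c). A $\kappa$-diffuse $\mathbf A$ has $\|\mathbf A\|_1\ge\kappa^2$, and $(1-c_0)\mathbf A$ is also diffuse, so no estimator is consistent at both. For the loss $\operatorname{err}_h$, take $m_1=M$ and $A_{ij}=ai/M$. Then $\operatorname{err}_{h^2}(c_0\mathbf A)$ stays bounded away from zero as $M\to\infty$, and (4) rules out consistency.

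The necessary conditions in Theorem 4.3(b) follow from (6) and Lemma 4.2(b). Conversely, let $\Delta_\omega=\alpha_\omega+\beta_\omega$, where each summand takes at most $K$ values. Then (6) holds with $v_\omega=e^{-\alpha_\omega y}$ and $v'_\omega=e^{\beta_\omega y}$. □

### B.3 Proof of Theorem 5.5

Assume $m_1=M$. Divide the columns into $r$ groups of size at least $m/(2r)$, and let $k(j)$ be the group of column $j$. For $\sigma\in\{-1,1\}^{M\times r}$ and $0<\eta\le a$, put
$$A^\sigma_{ij}=\eta\,\frac iM\,\sigma_{i,k(j)}.$$
These matrices belong to $\mathcal A_r$. By the Varshamov–Gilbert lemma [23, Lemma 2.9], there are at least $2^{rM/8}$ choices of $\sigma$ at mutual Hamming distance at least $rM/8$.

For two such choices, $\mathbf A^\sigma-\mathbf A^{\sigma'}$ equals $\pm2\eta i/M$ on a fraction at least $1/16$ of the locations. Let $|S|\le h^2$ and $t=1/(128h^2)$. The number of rows $i$ for which one of $\pm2\eta i/M$ is within $t\eta$ of $S$ is at most $2h^2(tM+1)$. This is at most $M/32$ when $M\ge128h^2$. Therefore
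$$\operatorname{err}_{h^2}(\mathbf A^\sigma-\mathbf A^{\sigma'})\ge t\eta/32.$$
By (4) and Fano's inequality, the maximal risk is at least $c\eta$ whenever all pairwise Kullback–Leibler divergences are at most a sufficiently small multiple of $rM$.

Suppose that, under two hypotheses, the functions $e^{A_\omega y}v_\omega(y)$ differ by at most $\delta$ for all $\omega$ and $y$. These functions are bounded below, and each entry is missing with probability at least $1/2$. The chi-squared divergence at each location is thus at most $Cp\delta^2$. The total Kullback–Leibler divergence is at most $CN\delta^2$, so it suffices to have $\delta\le c\varepsilon$.

For (a), keep $v_\omega$ fixed. Then $\delta\le C\eta$, and we take $\eta=c\varepsilon$.

For (b), use the diagonal Padé approximation of the exponential [4]. It provides a polynomial $Q$ of degree $K-1$ with
$$Q(0)=1,\qquad e^zQ(z)-Q(-z)=O(z^{2K-1}).$$
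Under hypothesis $\sigma$, take $v_\omega(y)=Q(2A^\sigma_\omega y)$. For small $\eta$ this polynomial is close to $1$, so it takes values in $[\rho^{-1},\rho]$ and has positive Bernstein coefficients. Two hypotheses differ only in the signs of their entries, and
$$e^{xy}Q(2xy)-e^{-xy}Q(-2xy)=O(|x|^{2K-1}).$$
Hence $\delta\le C\eta^{2K-1}$, and we take $\eta=c\,\varepsilon^{1/(2K-1)}$. □

## C Algorithm and proof of Theorem 5.4(b)

Let $\|\cdot\|_*$ and $\|\cdot\|_F$ be the nuclear and Frobenius norms. For a polynomial $u$, put $\psi_\omega(t)=T_\omega u(Y_\omega)e^{-tY_\omega}$. We seek an approximate stationary point of
$$-\sum_\omega\int_0^{A_\omega}\psi_\omega(t)\,dt+\lambda\|\mathbf A\|_*\qquad\text{on }\{\|\mathbf A\|_\infty\le a\}.\tag{7}$$
By this we mean a feasible $\widetilde{\mathbf A}$ such that
$$\max_{\|\mathbf A\|_\infty\le a}\Big\{\sum_\omega\psi_\omega(\widetilde A_\omega)(A_\omega-\widetilde A_\omega)-\lambda\|\mathbf A\|_*+\lambda\|\widetilde{\mathbf A}\|_*\Big\}\le1.\tag{8}$$

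**Algorithm 1.**

1. For every polynomial $u$ of degree at most $d$ with coefficients in $[-1,1]\cap M^{-1}\mathbb Z$, and every $\lambda\in\{1,\dots,M\}$, find $\widetilde{\mathbf A}$ satisfying (8).
2. Take a best rank-$r$ approximation of each $\widetilde{\mathbf A}$ and clip it to $[-a,a]$. Let $\mathcal L$ be the resulting list.
3. Evaluate $\widehat D$ on $\mathcal L$ up to a constant factor, and return the candidate with the smallest value.

### C.1 Running time

For step 1, start at zero. Solve the semidefinite program in (8) to additive accuracy $1/2$, and stop if the value found is at most $1/2$. Otherwise move a fraction $s$ of the way toward the solution. The objective (7) decreases by at least $s/2-Cs^2m_1m_2$, which is at least $c/(m_1m_2)$ for a suitable $s$. The range of (7) is polynomial in $M$, so the number of steps is polynomial.

For step 3, only polynomially many choices of $(\mathbf A',\mathbf A'',I)$ and of $J_0,\dots,J_K$ give different values. Fix $\mathbf A$ and the intervals $J_l$, and let $z(E)=(\widehat\Gamma_{\mathbf A}(E,J_l))_{l=0}^K$. Given a direction $w$ and a triple $(\mathbf A',\mathbf A'',I)$, maximizing $|\langle w,z(E)\rangle|$ means finding a submatrix with the largest absolute sum. Alon and Naor [3] give a deterministic polynomial-time algorithm for this problem, accurate up to an absolute constant factor.

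We now use the greedy method of [6]. For $k=0,\dots,K$, choose $w_k\ne0$ orthogonal to $z_0,\dots,z_{k-1}$, and let $z_k=z(E_k)$ maximize $|\langle w_k,z(E)\rangle|$ up to a constant factor. If one of these maxima is zero, all determinants vanish. Otherwise the matrix $(\langle w_k,z_l\rangle)$ is triangular and nonsingular. For any other $z'_0,\dots,z'_K$ of the form $z(E)$,
$$|\det(w_k)|\,|\det(z'_l)|\le C\prod_k|\langle w_k,z_k\rangle|=C\,|\det(w_k)|\,|\det(z_l)|.$$
So $|\det(z_l)|$ is within a constant factor of the maximum. The output therefore satisfies (3), with $C_0$ depending only on $K$.

### C.2 Lemma about the list

**Lemma C.1.** *Assume (C3) and $Mp\ge\log M$, and let $M$ be sufficiently large. With probability at least $1-Ce^{-M}\log M$, the list contains a matrix $\mathbf A_\circ$ with $\|\mathbf A_\circ-\mathbf A_\star\|_F^2\le CrM/p$.*

*Proof.* Scale $u_\star$ to have coefficients in $[-1,1]$. Choose $u$ on the grid within $C/M$ of $u_\star$, uniformly on the window. For $|x|\le2a$, define $h_\omega(x)=x\,\psi_\omega(A_{\star,\omega}-x)$. By (2), (C3) and compactness,
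$$\mathbb Eh_\omega(x)=px\int u\,(1+xg_x)\,v_\omega\,d\mu\ge cpx^2-Cp/M.\tag{9}$$

Let $S_t$ be the supremum of $|\sum_\omega(h_\omega-\mathbb Eh_\omega)(\Delta_\omega)|$ over $\|\boldsymbol\Delta\|_\infty\le2a$ and $\|\boldsymbol\Delta\|_*\le t$. Each $h_\omega$ vanishes at zero and is $CT_\omega$-Lipschitz. Let $\xi_\omega$ be independent random signs. Symmetrization and the contraction inequality give
$$\mathbb ES_t\le Ct\,\mathbb E\|(\xi_\omega T_\omega)\|_{\mathrm{op}}\le Ct\big(\sqrt{Mp}+\sqrt{\log M}\big).$$
The last step is the bound of [5] for matrices with independent symmetric entries that are bounded by one and have variance at most $Cp$.

The summands in $S_t$ are bounded, and their total variance is at most $Cpt^2$. Talagrand's inequality, in the form given in [19], implies
$$S_t\le2\mathbb ES_t+Ct\sqrt{px}+Cx$$
with probability at least $1-e^{-x}$. Take $x=M$ and a union bound over the $O(\log M)$ relevant values $t=1,2,4,\dots$. Note that (2) forces $p\le C$. Together with (9), this shows that, with the stated probability,
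$$\sum_\omega h_\omega(\Delta_\omega)\ge cp\|\boldsymbol\Delta\|_F^2-C_1\sqrt{Mp}\,\|\boldsymbol\Delta\|_*-CM\qquad\text{whenever }\|\boldsymbol\Delta\|_\infty\le2a.\tag{10}$$

Let $\lambda=\lceil C_1\sqrt{Mp}\,\rceil$, which is at most $M$ for large $M$. Let $\widetilde{\mathbf A}$ be the output of step 1 for $(u,\lambda)$, and put $\boldsymbol\Delta=\mathbf A_\star-\widetilde{\mathbf A}$. Taking $\mathbf A=\mathbf A_\star$ in (8) gives
$$\sum_\omega h_\omega(\Delta_\omega)\le\lambda\big(\|\mathbf A_\star\|_*-\|\widetilde{\mathbf A}\|_*\big)+1\le\lambda\big(2\sqrt{2r}\,\|\boldsymbol\Delta\|_F-\|\boldsymbol\Delta\|_*\big)+1.$$
The second inequality is the usual decomposability bound for the nuclear norm at a matrix of rank at most $r$ [20]. Combining it with (10) gives
$$cp\|\boldsymbol\Delta\|_F^2\le C\sqrt{rMp}\,\|\boldsymbol\Delta\|_F+CM,$$
so $\|\boldsymbol\Delta\|_F^2\le CrM/p$. Rank-$r$ approximation at most doubles the Frobenius error, and clipping does not increase it. □

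### C.3 Proof of Theorem 5.4(b)

Since $\varepsilon\ge cM^{-1/2}$ and the loss is bounded, we may assume that $M$ is large. On the event of Lemma C.1, we have $\|\mathbf A_\circ-\mathbf A_\star\|_1\le C\varepsilon$. Lemmas A.6 and A.1 then give
$$\operatorname{err}_1(\widehat{\mathbf A}-\mathbf A_\star)\le CD(\mathbf A_\circ-\widehat{\mathbf A})+\|\mathbf A_\circ-\mathbf A_\star\|_1\le C(Z+\varepsilon).$$
The complementary event contributes at most $Ce^{-M}\log M\le C\varepsilon$ to the expectation. □
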